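# The Price of Independent and Unbiased Pseudo-Observations for the Restricted Mean Survival Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-observations turn right-censored times into labels for learning algorithms designed for i.i.d. data. The standard ones are dependent. The split pseudo-observations of Cwiling, Perduca and Bouaziz are conditionally independent, but their conditional mean differs from the Restricted Mean Survival Time (RMST) by a remainder. We ask how much pseudo-observations must be changed to remove both defects in finite samples, when the censoring law is unknown. Under independent censoring, we construct bounded labels which, outside an event of probability $\alpha$, coincide with a conditionally i.i.d. sample whose regression function is exactly the RMST. The cost, measured by the proportion of unlabelled subjects plus the mean squared distance to the standard pseudo-observations, is of order $\sqrt{\log(1/\alpha)/n}$. We prove that this order is optimal among all procedures, in both $n$ and $\alpha$, and that unconditional independence cannot be obtained at any vanishing cost. The classical oracle inequality of the super learner carries over to the new labels.

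**Keywords:** Right-censoring, RMST, pseudo-observations, censoring unbiased transformation, minimax lower bound, super learner.

## 1 Introduction

A convenient way to predict a censored time to event is to replace each observation by a real number and then run an ordinary regression algorithm. The jackknife pseudo-observations of Andersen et al. (2004) are widely used for this purpose when the target is the Restricted Mean Survival Time (RMST). Guarantees for regression algorithms, however, usually assume independent labels with the correct conditional mean. Pseudo-observations have these properties only up to the remainder of a von Mises expansion (Graw et al., 2009; Jacobsen and Martinussen, 2016; Overgaard et al., 2017). This remainder matters even in large samples: it makes the usual sandwich variance estimator conservative (see Overgaard, 2024).

Cwiling et al. (2024) obtained independence through *split pseudo-observations*, in which each subject is added separately to a reference sample. Given that sample, the labels are i.i.d., but they are biased. The bias appears as an extra term in their oracle inequality for the super learner. The doubly robust transformation of Rubin and van der Laan (2007) is exactly unbiased if the censoring law or the conditional law of the event time is known. When both are estimated on a separate sample, its bias is a product of estimation errors. Sandqvist (2024) shows that this bias is asymptotically negligible for linear smoothers under rate conditions, also when censoring depends on covariates.

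We ask whether the remainder can be removed altogether while independence is kept, and how far this forces the labels from the standard pseudo-observations. To our knowledge, the question has not been studied. If the censoring law were known, a mean squared change of order $1/n$ would suffice. We show that when it is unknown, the smallest cost is of order $\sqrt{\log(1/\alpha)/n}$, where $\alpha$ is the tolerated probability of failure.

The construction alters the follow-up of the subjects so that they become censored *exactly according to the estimated law*. It uses exchanges within risk sets, which recall the redistribution to the right of Efron (1967) and the risk set imputation of Taylor et al. (2002). Rindt et al. (2021) also sweep through the risk sets to build a synthetic sample, which is valid for permutation tests of independence. In our construction, two interlocked systems of exchanges let the same subjects supply both the labels and an independent estimate of the censoring law. This is what gives the optimal order.

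Section 2 identifies the remainder of the split pseudo-observations. Section 3 contains the construction and the lower bounds, and Section 4 applies the construction to the super learner. The proofs are in Section 6.

## 2 Pseudo-observations

Let $T^*>0$ be the event time, $C\ge0$ the censoring time and $Z\in\mathbb R^d$ the covariates. The data $D_n$ consist of $n$ independent copies of $O=(T,\delta,Z)$, with $T=T^*\wedge C$ and $\delta=\mathbf 1\{T^*\le C\}$. For a horizon $\tau$, the RMST is $\psi^*(Z)=\mathbb E[T^*\wedge\tau\mid Z]$. We write $S(t)=\mathbb P(T^*>t)$ and $G(t)=\mathbb P(C\ge t)$, and we fix $0<\eta\le1/5$.

**Assumption 1.** $C$ is independent of $(T^*,Z)$, and $\mathbb P(T>\tau)\ge\eta$.

Let $\mathcal M$ be the set of laws of $(T^*,C,Z)$ satisfying this assumption. Ties are allowed.

For a sample $D$, let $\hat S_D$ be its Kaplan–Meier (KM) estimator, kept constant after the last observation, and let $\hat\theta(D)=\int_0^\tau\hat S_D(t)\,dt$. The split pseudo-observation of $O$ with respect to a *KM set* $D$ of size $k$ is
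$$\Gamma_O(D)=(k+1)\,\hat\theta(D\cup\{O\})-k\,\hat\theta(D).$$
The standard pseudo-observations are $\Gamma_i=\Gamma_{O_i}(D_n\setminus\{O_i\})$.

We use the doubly robust transformation in the following form. Let $S_0$ and $G_0$ be working versions of $S$ and $G$, with $G_0(\tau)>0$. With the convention $0/0=0$, put, for $0\le t\le\tau$ and $x>0$,
$$e_{S_0}(t)=t+\int_t^\tau\frac{S_0(s)}{S_0(t)}\,ds,\qquad \mu^x_{S_0}(t)=x\,\mathbf 1\{x\le t\}+e_{S_0}(t)\,\mathbf 1\{x>t\}.$$
Thus $\mu^x_{S_0}(t)$ is the forecast of $T^*\wedge\tau$ made at time $t$ for a subject with $T^*=x$. It starts at $e_{S_0}(0)$, is nondecreasing before $x$, may jump down at $x$, and is constant afterwards. It takes values in $[0,\tau]$ and equals $x\wedge\tau$ both at $\tau-$ and at $\tau$. Define
$$g_{S_0,G_0}(x,c)=e_{S_0}(0)+\int_{(0,\tau)}\frac{\mathbf 1\{c\ge t\}}{G_0(t)}\,d\mu^x_{S_0}(t).\tag{1}$$
This quantity depends only on $x\wedge c\wedge\tau$ and, when that time is below $\tau$, on $\mathbf 1\{x\le c\}$. It can therefore be computed from a censored observation. It satisfies
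$$|g_{S_0,G_0}|\le\tau+\frac{\tau}{G_0(\tau)},\qquad \mathbb E\,g_{S_0,G_0}(x,C^0)=x\wedge\tau\quad\text{if }\ \mathbb P(C^0\ge\cdot)=G_0.\tag{2}$$
The bound holds because the positive and negative variations of $\mu^x_{S_0}$ are each at most $\tau$. The identity follows from Fubini's theorem.

The asymptotic link between pseudo-observations and $g_{S,G}$ is classical. It has an elementary exact version. Let $R_D(t)$ be the number of subjects in $D$ with $T_i\ge t$. Let $S_D^\circ$ be the KM estimator after adding to $D$ one subject followed beyond $\tau$. The reverse KM estimator of $G$ in this enlarged sample is
$$\tilde G_D(t)=\frac{R_D(t)+1}{(k+1)\,S_D^\circ(t-)}.$$

**Proposition 1.** *If $R_D(\tau)\ge1$, then $\Gamma_O(D)=g_{\hat S_D,\tilde G_D}(T^*,C)$. On this event, for $O$ independent of $D$ and under Assumption 1,*
$$\mathbb E[\Gamma_O(D)\mid T^*,Z,D]=T^*\wedge\tau+\int_{(0,\tau)}\Big(\frac{G}{\tilde G_D}-1\Big)\,d\mu^{T^*}_{\hat S_D}.$$

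The remainder thus arises only because the subject is censored according to $G$ rather than $\tilde G_D$. This suggests keeping formula (1) and changing the censoring of the subjects.

## 3 Exact pseudo-observations

A *labelling rule* has a deterministic size $N\le n$. Using $D_n$ and independent randomization, it selects distinct subjects $i_1,\dots,i_N$ and gives them real labels $Y_1,\dots,Y_N$. Its *labelled sample* is $(Y_j,Z_{i_j})_{j\le N}$, and its *cost* is
$$\frac{n-N}{n}+\sup_{P\in\mathcal M}\ \frac1{n\tau^2}\,\mathbb E_P\sum_{j=1}^N(Y_j-\Gamma_{i_j})^2.$$

Fix $M\ge3\tau/\eta$. Let $\mathcal Q_\beta(P)$ be the set of laws $Q$ of a pair $(Y,Z)$ such that $Z$ has the same law as under $P$ and
$$|Y|\le M,\qquad \mathbb E_Q\big|\mathbb E_Q[Y\mid Z]-\psi^*(Z)\big|\le\beta\tau.$$

**Definition 1.** A rule is *$(\alpha,\beta)$-exact* if, for every $P\in\mathcal M$, the law of its labelled sample is within total variation distance $\alpha$ of a mixture of laws $Q^{\otimes N}$ with $Q\in\mathcal Q_\beta(P)$. It is *$\alpha$-exact* if this holds with $\beta=0$.

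The mixture expresses conditional independence, as for split pseudo-observations. Some bound on the labels is needed, since otherwise any bias could be offset by an extremely rare and extremely large label.

### 3.1 Construction

The algorithm follows *seats* rather than subjects. An event seat records an event time, and is handed to another subject at risk if its holder is censored too early. A censoring seat records a censoring time, and is handed over if its holder has an event. Each event seat is linked at random to a censoring seat, which determines when its follow-up ends. Covariates are not used.

---

**Algorithm 1: Exact pseudo-observations**

**Input:** Data $D_n$ and positive integers $n_1,m,N$, with $m,N\le n_2=n-n_1$.

**Output:** $N$ subjects and their labels.

**1.** Set aside the last $n_1$ subjects as a KM set $D$. Draw $J_1,\dots,J_N$ independently and uniformly from $\{1,\dots,m\}$.

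**2.** Create $n_2$ event seats and $n_2$ censoring seats. Subject $i\le n_2$ initially holds seat $i$ of each kind. Event seats $1,\dots,N$ and censoring seats $1,\dots,m$ are *open*. All others are *closed*.

**For** each distinct time $t<\tau$ among $T_1,\dots,T_{n_2}$, in increasing order:

> **3.** Close each open event seat $j$ whose holder has an observed event at $t$, and record $(T^0_j,\delta^0_j)=(t,1)$. Each subject with an observed event at $t$ who holds an open censoring seat exchanges it for a closed censoring seat held by a member of
> $$\mathcal A_t=\{i\le n_2: T_i>t\ \text{ or }\ (T_i,\delta_i)=(t,0)\}.$$
>
> **4.** Close each open censoring seat $k$ whose holder is censored at $t$, and record $\tilde C_k=t$. Close each open event seat $j$ for which seat $J_j$ has just been closed, and record $(T^0_j,\delta^0_j)=(t,0)$. Each subject censored at $t$ who still holds an open event seat exchanges it for a closed event seat held by a subject with $T_i>t$.

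**5.** For the seats still open, record $\tilde C_k=\tau$ and $(T^0_j,\delta^0_j)=(\tau,0)$. Put $G_0(t)=m^{-1}\sum_{k\le m}\mathbf 1\{\tilde C_k\ge t\}$.

**6.** For $j\le N$, label the final holder $\pi(j)$ of event seat $j$ with the value $Y_j$ of $g_{\hat S_D,G_0}$ at the observation $(T^0_j,\delta^0_j)$.

In steps 3 and 4, subjects are matched to distinct partners in the order of their indices. The algorithm *fails* if there are too few partners, or if $G_0(\tau)<\eta/2$. It then stops, leaves the seats as they are, and returns subjects $1,\dots,N$ with their standard pseudo-observations.

---

**Theorem 1.** *Let $0<\alpha<1$ and choose*
$$n_1=\lceil\sqrt n\rceil,\qquad m=\lfloor\eta n_2/2\rfloor,\qquad u=\sqrt{\frac{\log(6/\alpha)}{2m}},\qquad N=\lfloor(1-3u/\eta)\,n_2\rfloor.$$
*Suppose that $m\ge1$ and $u\le\eta/6$. For every $P\in\mathcal M$, there are a random element $W$ and variables $Y_1^\star,\dots,Y_N^\star\in[-M,M]$ with the following properties.*

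1. *Given $W$, the triples $(Y_j^\star,T^*_{\pi(j)},Z_{\pi(j)})$ are i.i.d., the pair $(T^*_{\pi(j)},Z_{\pi(j)})$ has the law of $(T^*,Z)$, and*
$$\mathbb E\big[Y_j^\star\mid T^*_{\pi(j)},Z_{\pi(j)},W\big]=T^*_{\pi(j)}\wedge\tau.$$
2. *Algorithm 1 fails with probability at most $\alpha$. When it does not fail, $Y_j=Y_j^\star$ for all $j$.*

*In particular, the algorithm is $\alpha$-exact. Its cost is at most $A\sqrt{\log(6/\alpha)/n}$, where $A$ depends only on $\eta$.*

The KM set has only about $\sqrt n$ subjects, and it plays no part in unbiasedness. The estimate $G_0$ uses a fixed proportion of the sample. It is nevertheless exactly independent of the pairs $(T^*_{\pi(j)},Z_{\pi(j)})$.

### 3.2 Optimality

The following lower bound applies to all rules, including those that use the covariates. It also shows that tolerating a remainder of smaller order does not help.

**Theorem 2.** *There are positive constants $a,\alpha_0,n_0$, depending only on $\eta$ and $M/\tau$, such that for $n\ge n_0$ and $0<\alpha\le\alpha_0$, every $(\alpha,\beta)$-exact rule satisfies*
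$$\mathrm{cost}+\beta\ \ge\ a\min\Big\{1,\sqrt{\frac{\log(1/\alpha)}n}\Big\}.$$

**Corollary 2.1.** *Let $c_n(\alpha)$ be the infimum of the costs of $\alpha$-exact rules.*

**Finite sample result.** *For $n\ge n_0$ and $0<\alpha\le\alpha_0\wedge\frac12$, up to factors depending only on $\eta$ and $M/\tau$,*
$$c_n(\alpha)\asymp\min\Big\{1,\sqrt{\frac{\log(1/\alpha)}n}\Big\}.$$

**Asymptotic result.** *There exist $\alpha_n$-exact rules with $\alpha_n\to0$ and cost $O(\varepsilon_n)$ if and only if $\sqrt n\,\varepsilon_n\to\infty$.*

The standard pseudo-observations have cost zero, so they are not $\alpha_0$-exact for any $n\ge n_0$. The probability of failure cannot be eliminated either, since a vanishing cost forces $\alpha\ge e^{-o(n)}$.

The conditioning on $W$ is also unavoidable, even if boundedness and unbiasedness are abandoned.

**Theorem 3.** *Fix $\alpha<1/2$. There is $a_\alpha>0$ such that the following holds for all large $n$. If, for every $P\in\mathcal M$, the law of the labelled sample of a rule is within total variation distance $\alpha$ of some law of the form $Q_P^{\otimes N}$, then the cost of the rule is at least $a_\alpha$.*

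## 4 Super Learner

Suppose that a guarantee holds with probability $1-\epsilon$ for every i.i.d. sample from $\mathcal Q_0(P)$. By Theorem 1, it holds with probability at least $1-\epsilon-\alpha$ for the exact pseudo-observations. No stability of the learning algorithm is required.

For example, compute the labels once, and then split them into $V\ge2$ folds, assuming for simplicity that $V$ divides $N$. Let $\hat\psi_{k,v}$ be the $k$-th of $K$ candidate learners, trained on the labelled sample without fold $v$, and suppose that $|\hat\psi_{k,v}|\le M$. Let $\hat k$ minimize the cross-validated squared error on the labels. The excess risk of learner $k$ for predicting the true time $T^*\wedge\tau$ is
$$\mathcal R(k)=\frac1V\sum_{v=1}^V\int(\hat\psi_{k,v}-\psi^*)^2\,dP_Z.$$

**Corollary 1.1.** *In the setting of Theorem 1, let $c(M,\gamma)=2(1+\gamma)^2(8M^2/3+16M^2/\gamma)$. For every $\gamma>0$,*
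$$\mathbb E\,\mathcal R(\hat k)\le(1+2\gamma)\,\mathbb E\min_k\mathcal R(k)+2c(M,\gamma)\frac{V(1+\log K)}N+4M^2(1+2\gamma)\alpha.\tag{3}$$

For $\alpha=1/n$, we have $N=n-O(\sqrt{n\log n})$, and the last term is absorbed by the preceding one. Compared with Corollary 2.1 of Cwiling et al. (2024), the bias terms have disappeared, and boundedness of the labels is proved rather than assumed.

## 5 Conclusion

Pseudo-observations can be made conditionally independent and exactly unbiased, outside an event of probability $\alpha$, without knowledge of the censoring law. The optimal cost is of order $\sqrt{\log(1/\alpha)/n}$. Neither the exceptional event nor the conditioning can be removed at a vanishing cost.

The results concern orders of magnitude. The tuning in Theorem 1 is too conservative for samples of moderate size, and we have not studied the method numerically. For any other deterministic choice of $n_1$, $m$ and $N$, the proof shows that the algorithm is $\alpha$-exact with $\alpha$ equal to its largest probability of failure.

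In parametric regression, the dependence between standard pseudo-observations can lower the variance of the estimates (Overgaard, 2024). Independent labels should not be expected to retain that gain. Finally, the construction relies on Assumption 1, and we leave covariate-dependent censoring open.

## 6 Technical Results

By rescaling time, we take $\tau=1$ except in Section 6.5. We write $g=g_{S,G}$ and denote by $\|\cdot\|$ the supremum norm on $[0,1]$. The constant $A$ depends only on $\eta$ and may change from line to line. We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the form of Massart (1990): the supremum distance between an empirical distribution function based on $k$ i.i.d. variables and its mean exceeds $u$ with probability at most $2e^{-2ku^2}$.

**Lemma 1.** *Under Assumption 1,*
$$\sup_{x,c}|g_{S_0,G_0}(x,c)-g(x,c)|\le2\,\|1/G_0-1/G\|+4\eta^{-2}\|S_0-S\|.$$

*Proof.* The total variation of $\mu^x_{S_0}$ is at most 2, so $|g_{S_0,G_0}-g_{S_0,G}|\le2\|1/G_0-1/G\|$. With $c'=c\wedge1$, integration by parts gives
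$$g_{S_0,G}(x,c)=\frac{\mu^x_{S_0}(c')}{G(c')}-\int_{[0,c')}\mu^x_{S_0}\,d(1/G).$$
Hence $|g_{S_0,G}-g|\le2\|e_{S_0}-e_S\|/\eta$. For $s\ge t$,
$$\frac{S_0(s)}{S_0(t)}-\frac{S(s)}{S(t)}=\frac{S_0(s)-S(s)}{S(t)}+\frac{S_0(s)}{S_0(t)}\,\frac{S(t)-S_0(t)}{S(t)},$$
which gives $\|e_{S_0}-e_S\|\le2\|S_0-S\|/\eta$. ∎

Let $\pi(j)$ and $\sigma(k)$ be the holders of event seat $j$ and censoring seat $k$ when Algorithm 1 stops, whether or not it has failed. Both $\pi$ and $\sigma$ are permutations of $\{1,\dots,n_2\}$. Put $X_i=(T_i^*,Z_i)$ and $C_j^0=C_{\sigma(J_j)}$.

From the start of step 3 at time $t$ onwards, event seats are exchanged only between subjects with $T_i^*>t$. From the start of step 4 at time $t$ onwards, censoring seats are exchanged only between subjects with $C_i>t$. This has two consequences.

- **(E)** At the start of step 3 at time $t$, the holder of event seat $j$ has event time $t$ if and only if $T^*_{\pi(j)}=t$.
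- **(C)** At the start of step 4 at time $t$, the holder of censoring seat $k$ has censoring time $t$ if and only if $C_{\sigma(k)}=t$.

These statements apply to all seats, open or closed, and to latent as well as observed times.

**Lemma 2.** *Conditionally on $D$ and $J=(J_1,\dots,J_N)$, the array $\big((X_{\pi(j)})_{j\le n_2},(C_{\sigma(k)})_{k\le n_2}\big)$ has the same law as $\omega=\big((X_j)_{j\le n_2},(C_k)_{k\le n_2}\big)$.*

*Proof.* Fix $D$ and $J$, which are independent of $\omega$, and write the rearranged array as $\Phi(\omega)$. We first prove that $\Phi$ is injective.

Suppose that $\Phi(\omega)=\Phi(\omega')$. The arrays $\omega$ and $\omega'$ contain the same event and censoring times. Let both runs of the algorithm visit all these times below 1, including latent ones. This changes nothing, because the steps have no effect at a time that is not observed.

We show by induction on the steps that the two runs have the same seating and the same open seats. We also show that they agree on $\{i:T_i^*=s\}$ once step 3 at time $s$ has been reached, and on $\{i:C_i=s\}$ once step 4 at time $s$ has been reached.

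Consider step 3 at time $t$. By (E), the set $\{i:T_i^*=t\}$ is determined by the current seating and the output array, so it is the same in both runs. Apart from the state of the seats, the step uses only the sets
$$\{i:T_i^*=t,\ C_i\ge t\}\quad\text{and}\quad\mathcal A_t=\{i:T_i^*>t,\ C_i\ge t\}.$$
These agree by the induction hypothesis, so the step acts identically in both runs. At step 4, (C) shows in the same way that the sets $\{i:C_i=t\}$ agree. That step uses only the state of the seats, $J$, and the sets $\{i:T_i^*>t,\ C_i=t\}$ and $\{i:T_i^*>t,\ C_i>t\}$. It also acts identically.

In particular, if one run lacks partners, the other does so at the same step. The final permutations are therefore equal, and $\omega=\omega'$.

Let $\mathfrak G$ be the finite group that permutes the $X_i$ and the $C_i$ separately. The map $\Phi$ sends each orbit of $\mathfrak G$ into itself. Being injective, it permutes that orbit. The law of $\omega$ is $\mathfrak G$-invariant by Assumption 1. For bounded measurable $F$, it follows that
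$$\mathbb E F(\Phi(\omega))=\mathbb E\frac1{|\mathfrak G|}\sum_{\nu\in\mathfrak G}F(\Phi(\nu\omega))=\mathbb E\frac1{|\mathfrak G|}\sum_{\nu\in\mathfrak G}F(\nu\omega)=\mathbb EF(\omega).\qquad∎$$

**Lemma 3.** *If the loop of Algorithm 1 is completed, then for $k\le m$ and $j\le N$,*
$$\tilde C_k=C_{\sigma(k)}\wedge1,\qquad T_j^0=T^*_{\pi(j)}\wedge C_j^0\wedge1\le C_{\pi(j)},\tag{4}$$
*and $\delta_j^0=\mathbf 1\{T^*_{\pi(j)}\le C_j^0\}$ whenever $T_j^0<1$. If the loop fails at time $t$, then*
$$\#\{i\le n_2:T_i>t\}<\max\Big(m,\ \#\{j\le N:T^*_{\pi(j)}\wedge C_j^0>t\}\Big).\tag{5}$$

*Proof.* By induction, when the loop reaches $t$, every open seat is held by a subject with $T_i\ge t$. Also, censoring seat $J_j$ is open whenever event seat $j$ is. All exchanges from then on involve subjects with $T_i\ge t$. An event seat $j$ open at that moment therefore satisfies $T^*_{\pi(j)}\ge t$, $C_{\pi(j)}\ge t$ and $C_j^0\ge t$.

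By (E), such a seat is closed in step 3 exactly when $T^*_{\pi(j)}=t$. After step 3, the open censoring seats are held by members of $\mathcal A_t$. By (C), an open censoring seat $k$ is then closed in step 4 exactly when $C_{\sigma(k)}=t$. A remaining event seat $j$ is thus closed exactly when $C_j^0=t$, and otherwise satisfies $T^*_{\pi(j)}\wedge C_j^0>t$. Seats open at the end of the loop have holders with $T_i\ge1$. This proves the first assertion.

Step 3 lacks partners only if the open censoring seats, of which there are at most $m$, outnumber the members of $\mathcal A_t$. Step 4 lacks partners only if the remaining open event seats outnumber the subjects with $T_i>t$. Either case implies (5). ∎

### 6.1 Proof of Proposition 1

Let $t_1<\dots<t_r$ be the observed event times below 1 in $D\cup\{O\}$. Let $\lambda_l$ and $\lambda_l^+$ be the empirical hazards at $t_l$ in $D$ and in $D\cup\{O\}$. Then
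$$\lambda_l^+-\lambda_l=\frac{b_l}{R_D(t_l)+1},\qquad b_l=\mathbf 1\{T\ge t_l\}\big(\delta\,\mathbf 1\{T=t_l\}-\lambda_l\big).$$
Write $e=e_{\hat S_D}$ and $\hat S^+=\hat S_{D\cup\{O\}}$. Replace the hazards $\lambda_l$ by $\lambda_l^+$ one at a time, from left to right. The $l$-th replacement changes the restricted mean by
$$-\hat S^+(t_l-)\,(\lambda_l^+-\lambda_l)\,(e(t_l)-t_l).$$
If $b_l\ne0$, then $T\ge t_l$, so $\hat S^+(t_l-)=S_D^\circ(t_l-)$. Therefore
$$\Gamma_O(D)=\hat\theta(D)+(k+1)\big(\hat\theta(D\cup\{O\})-\hat\theta(D)\big)=e(0)-\sum_{l}\frac{b_l\,(e(t_l)-t_l)}{\tilde G_D(t_l)}.$$

On $[0,C]\cap[0,1)$, the path $\mu^{T^*}_{\hat S_D}$ is a step function with jumps only at the $t_l$. Since $e(t_l-)=\lambda_lt_l+(1-\lambda_l)e(t_l)$, its jump at $t_l$ multiplied by $\mathbf 1\{C\ge t_l\}$ equals $-b_l(e(t_l)-t_l)$. Comparison with (1) proves the identity. Integrating over $C$ gives the conditional mean. ∎

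We deduce a uniform version of the usual approximation of pseudo-observations.

**Lemma 4.** *Let $P\in\mathcal M$, let $D$ be an i.i.d. sample of size $k\ge1$, and let $O$ be an independent observation. Then*
$$\mathbb E\|\hat S_D-S\|^2\le A/k,\qquad\mathbb E\big(\Gamma_O(D)-g(T^*,C)\big)^2\le A/k.$$
*In particular, for $n\ge2$, $\ \mathbb E\sum_{i\le n}(\Gamma_i-g(T_i^*,C_i))^2\le A$.*

*Proof.* Put $H(t)=\mathbb P(T\ge t)$ and $H_1(t)=\mathbb P(T\le t,\delta=1)$. Let $\hat H,\hat H_1$ be their empirical versions, and $\Delta=\max(\|\hat H-H\|,\|\hat H_1-H_1\|)$. By the DKW inequality, $\mathbb P(\Delta>v)\le4e^{-2kv^2}$, so $\mathbb E\Delta^2\le2/k$.

Suppose that $\Delta\le\eta/2$. The empirical and true cumulative hazards satisfy
$$\hat\Lambda-\Lambda=\int(1/\hat H-1/H)\,d\hat H_1+\int(1/H)\,d(\hat H_1-H_1).$$
Integrating the second term by parts gives $\|\hat\Lambda-\Lambda\|\le A\Delta$. The Duhamel identity (Gill and Johansen, 1990) reads
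$$\hat S_D(t)-S(t)=-\int_{(0,t]}\hat S_D(s-)\frac{S(t)}{S(s)}\,d(\hat\Lambda-\Lambda)(s).$$
Its integrand is bounded by 1 and has variation at most 2. Hence $\|\hat S_D-S\|\le A\Delta$. This inequality is trivial when $\Delta>\eta/2$, and the first bound follows.

The same deterministic inequality applies to $S_D^\circ$, with $\Delta+1/k$ in place of $\Delta$. Since $1/G(t)=S(t-)/H(t)$, we obtain $\|1/\tilde G_D-1/G\|\le A(\Delta+1/k)$ on the event $\{\Delta+1/k\le\eta/2\}$. On this event, Proposition 1 and Lemma 1 give
$$|\Gamma_O(D)-g(T^*,C)|\le A(\Delta+1/k).$$
The complement has probability at most $Ae^{-k/A}$, and there we use $|\Gamma_O(D)|\le k+1$ and (2). ∎

### 6.2 Proof of Theorem 1

**Law of the labels.** Let $W=(D,C_{\sigma(1)},\dots,C_{\sigma(m)})$. On the whole probability space, define $G_0(t)=m^{-1}\sum_{k\le m}\mathbf 1\{C_{\sigma(k)}\ge t\}$. By (4), this agrees on $[0,1]$ with step 5 when the loop is completed.

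By Lemma 2, $G_0$ is the empirical version of $G$ based on $m$ i.i.d. variables. Moreover, given $W$, the pairs $(X_{\pi(j)},C_j^0)$, $j\le N$, are i.i.d. with independent components. The first component has the law of $(T^*,Z)$, and $\mathbb P(C_j^0\ge t\mid W)=G_0(t)$. Put
$$Y_j^\star=\begin{cases}g_{\hat S_D,G_0}(T^*_{\pi(j)},C_j^0)&\text{if }G_0(1)\ge\eta/2,\\ T^*_{\pi(j)}\wedge1&\text{otherwise.}\end{cases}$$
Property 1 and the bound $|Y_j^\star|\le3/\eta$ follow from (2). By Lemma 3, $Y_j=Y_j^\star$ unless the algorithm fails.

**Probability of failure.** Since $u\le\eta/6$, we have $n_2\ge N\ge m$. Write $\bar H(t)=\mathbb P(T>t)=S(t)G(t+)$. We apply the DKW inequality three times, the last time conditionally on $W$. With probability at least $1-6e^{-2mu^2}=1-\alpha$, for all $t$,
$$|G_0(t)-G(t)|\le u,\qquad\#\{i\le n_2:T_i>t\}\ge n_2(\bar H(t)-u),$$
$$\#\{j\le N:T^*_{\pi(j)}\wedge C_j^0>t\}\le N\big(S(t)G_0(t+)+u\big)\le N(\bar H(t)+2u).$$
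For $t<1$ we have $\bar H(t)\ge\eta$, and therefore
$$N(\bar H(t)+2u)\le n_2(1-3u/\eta)(\bar H(t)+2u)\le n_2(\bar H(t)-u).$$
Also $m\le n_2(\bar H(t)-u)$, so (5) is impossible. Finally, $G_0(1)\ge\eta-u\ge\eta/2$. This proves property 2.

**Cost.** The choice of parameters gives $n-N\le A\sqrt{n\log(6/\alpha)}$ and $m\ge n/A$. In case of failure, the labels are the standard pseudo-observations and contribute nothing to the squared distance. In case of success, $Y_j-\Gamma_{\pi(j)}$ is the sum of
$$\begin{aligned}
\xi_{1j}&=(g_{\hat S_D,G_0}-g)(T^*_{\pi(j)},C_j^0),\\
\xi_{2j}&=g(T^*_{\pi(j)},C_j^0)-g(T^*_{\pi(j)},C_{\pi(j)}),\\
\xi_{3j}&=g(T^*_{\pi(j)},C_{\pi(j)})-\Gamma_{\pi(j)}.
\end{aligned}$$
Set these variables to zero in case of failure. Lemmas 1 and 4 and the DKW inequality give
$$\mathbb E\sum_j\xi_{1j}^2\le An\Big(\frac1{n_1}+\frac1m\Big)\le A\sqrt n,\qquad\mathbb E\sum_j\xi_{3j}^2\le A.$$

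For the remaining term, define
$$w(x,c)=\int_{(0,1)}\frac{\mathbf 1\{c\ge t\}}{G(t)}\,|d\mu_S^x|(t)\ \in[0,2/\eta].$$
By (4), follow-up is never lengthened: $\mathbf 1\{C_j^0\ge t\}\le\mathbf 1\{C_{\pi(j)}\ge t\}$ whenever $t\le T^*_{\pi(j)}$ and $t<1$. Since $\mu^x_S$ is constant after $x$, on success we have
$$|\xi_{2j}|\le w(T^*_{\pi(j)},C_{\pi(j)})-w(T^*_{\pi(j)},C_j^0).$$
In all cases, therefore,
$$\sum_j\xi_{2j}^2\le\frac2\eta\,\Big|\sum_{i\le n_2}w(T_i^*,C_i)-\sum_{j\le N}w(T^*_{\pi(j)},C_j^0)\Big|.$$

Let $\bar w=\mathbb Ew(T^*,C)$. The first sum has mean $n_2\bar w$ and variance at most $An$. Given $W$, the terms of the second sum are i.i.d., and their conditional mean is an average of $m$ bounded i.i.d. variables with mean $\bar w$. The second sum thus has mean $N\bar w$ and variance at most $A(N+N^2/m)\le An$. Hence
$$\mathbb E\sum_j\xi_{2j}^2\le A(n_2-N+\sqrt n).$$
Adding the three bounds and dividing by $n$ completes the proof. ∎

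### 6.3 Proof of Theorem 2

The idea is that labels close to the pseudo-observations reveal the censoring probability for which they are calibrated. Conditional independence forces the labels to fluctuate around that value. We show that the data do not contain enough uncensored subjects to support these fluctuations.

**A family of laws.** Let $Z$ be uniform on $\{\pm1,\dots,\pm L\}$, placed on the first coordinate axis. Let $f$ be an odd function from this set to $\{-1,1\}$. Put $T^*=1/2$ if $f(Z)=-1$, and $T^*=2$ otherwise. Independently, let $C=3$ with probability $p$, and $C=1/4$ otherwise.

For $p\ge2/5$, this law belongs to $\mathcal M$. The indicator $\delta$ is Bernoulli$(p)$ and independent of $Z$, and
$$\psi^*(Z)=\frac{3+f(Z)}4,\qquad g(T^*,C)=\frac{3+\delta f(Z)/p}4.$$
For a labelling rule, set $U_j=f(Z_{i_j})(4Y_j-3)$. If its cost is at most $\varepsilon$, then Lemma 4 gives
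$$N\ge(1-\varepsilon)n,\qquad\mathbb E\sum_j(U_j-\delta_{i_j}/p)^2\le32n\varepsilon+A.\tag{6}$$

Take $L=2^n$ and draw $f$ uniformly among odd functions. Let $\mathbb P_p$ be the joint law of $f$, the data and the randomization. The likelihood ratio between two laws $\mathbb P_p$ is that of the Bernoulli variables $\delta_1,\dots,\delta_n$.

For an $(\alpha,\beta)$-exact rule, averaging over $f$ shows that the law of $(U_j)_{j\le N}$ under $\mathbb P_p$ is within $\alpha$ of a mixture $\mathbb Q_p$ of laws $Q^{\otimes N}$. Every component $Q$ satisfies
$$|U|\le b:=4M+3,\qquad|\mathbb E_QU-1|\le4\beta.\tag{7}$$

**Choice of scales.** Suppose that the theorem is false, and put $s=\min\{1,\sqrt{\log(1/\alpha)/n}\}$. There is then a sequence of $(\alpha,\beta)$-exact rules along which $n\to\infty$, $\alpha\to0$ and $\mathrm{cost}+\beta=o(s)$. Since $n^{-1/2}=o(s)$,
$$\varepsilon:=\mathrm{cost}+\beta+n^{-1/2}=o(s).$$
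Let $h=\sqrt{\varepsilon s}$ and $\ell=nh^2$. Then $h\to0$, $\varepsilon=o(h)$ and $\ell\to\infty$. Choose $\rho$ with $\max(\varepsilon,h^2)=o(\rho)$ and $\rho=o(h)$.

Call a sequence *negligible* if it is $o(e^{-c\ell})$ for every $c>0$. The sequences $\alpha$, $n^2/L$ and $e^{-c'n\rho}$, for any fixed $c'>0$, are negligible.

We use the following change of measure twice. Consider $(1+o(1))n$ Bernoulli variables, and parameters $p_0,p_1\to1/2$ with $|p_0-p_1|\sim h$. Under $p_1$, the log-likelihood ratio of $p_0$ to $p_1$ has mean $-(2+o(1))\ell$ and variance $O(\ell)$. Hence
$$\text{an event of probability }1-o(1)\text{ under }p_1\text{ has probability at least }e^{-(2+o(1))\ell}\text{ under }p_0.\tag{8}$$

**Step 1: a typical event for $p=1/2$.** Let $r(y)=y-2\cdot\mathbf 1\{y>1\}$, so that $|r(y)|$ is the distance from $y$ to $\{0,2\}$. Define
$$\bar r=\frac1N\sum_jr(U_j),\qquad\bar v=\frac1N\sum_jr(U_j)^2,\qquad N^\pm=\#\{j:\pm U_j>1\}.$$
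Both $r(U_j)^2$ and $|\mathbf 1\{U_j>1\}-\delta_{i_j}|$ are at most $(U_j-2\delta_{i_j})^2$. Also $\sum_j\delta_{i_j}$ differs from $\sum_{i\le n}\delta_i$ by at most $n\varepsilon$. Under $\mathbb P_{1/2}$, (6) therefore gives $\bar v=O_{\mathbb P}(\varepsilon)$ and $N^+/N=1/2+O_{\mathbb P}(\varepsilon)$.

By (7), Chebyshev's inequality in each component, and $\alpha\to0$, the average $\bar U$ of the $U_j$ is $1+O_{\mathbb P}(\varepsilon)$. Thus $\bar r=\bar U-2N^+/N=O_{\mathbb P}(\varepsilon)$. It follows that
$$\mathcal E=\{\bar v\le\rho,\ |\bar r|\le\rho\}$$
has probability tending to one under $\mathbb P_{1/2}$.

From now on, let $p=1/2-h$. By (8), and because $\alpha$ is negligible,
$$\mathbb Q_p(\mathcal E)\ge e^{-(2+o(1))\ell}.\tag{9}$$

**Step 2: the components that produce this event.** Call a component $Q$ of $\mathbb Q_p$ *good* if
$$\mathbb E_Qr(U)^2\le2\rho\quad\text{and}\quad|\mathbb E_Qr(U)|\le2\rho.$$
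Note that $|r(U)|\le b$. If the first condition fails, the multiplicative Chernoff bound gives $Q^{\otimes N}(\bar v\le\rho)\le e^{-N\rho/(4b^2)}$. If only the second fails, Bernstein's inequality gives
$$Q^{\otimes N}(|\bar r|\le\rho)\le2\exp\Big(-\frac{N\rho^2}{4\rho+4b\rho/3}\Big).$$
Both bounds are negligible and uniform in $Q$. By (9), the good components have total weight at least $e^{-(2+o(1))\ell}$.

**Step 3: fluctuations within a good component.** If $Q$ is good, then for large $n$,
$$Q(U>1)=\tfrac12\big(\mathbb E_QU-\mathbb E_Qr(U)\big)\ge\tfrac12-2\rho,\qquad Q(U<-1)\le\mathbb E_Qr(U)^2\le2\rho.$$
Under $Q^{\otimes N}$, both $N^+$ and $N^-$ are binomial. Apply (8) with $p_0=1/2-2\rho$ and $p_1=1/2+h+\rho$, noting that $\rho\sqrt N\to\infty$. By monotonicity in the binomial parameter,
$$Q^{\otimes N}\big(N^+\ge N(1/2+h)\big)\ge e^{-(2+o(1))\ell},$$
uniformly over good components. The probability that $N^->4\rho N$ is at most $e^{-2\rho N/3}$, which is negligible.

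We multiply by the weight found in Step 2 and subtract $\alpha$. The event
$$\mathcal F=\{N^+\ge N(1/2+h),\ N^-\le4\rho N\}$$
then satisfies
$$\mathbb P_p(\mathcal F)\ge e^{-(4+o(1))\ell}.\tag{10}$$

**Step 4: an upper bound for the same event.** Since $p=1/2-h$, Hoeffding's inequality gives
$$\mathbb P_p\Big(\sum_{i\le n}\delta_i\ge n(1/2+h/2)\Big)\le e^{-9\ell/2}.$$
Suppose that this event does not occur and that $\mathcal F$ does. For large $n$, at least $nh/3$ selected censored subjects then have $U_j>1$, while at most $nh/9$ have $U_j<-1$. Let $k$ be the number of selected censored subjects with $|4Y_j-3|>1$. We must have $k\ge nh/3$, and at least $3k/4$ of these subjects must have $U_j>0$.

The values $|Z_i|$ are distinct except with probability at most $n^2/L$. When they are distinct, the signs $f(Z_i)$ of the censored subjects are independent and uniform, conditionally on the data and the randomization. The selected subjects, their labels and $k$ are fixed by this conditioning. By Hoeffding's inequality, the required excess of positive signs has conditional probability at most $e^{-k/8}\le e^{-nh/24}$. Altogether,
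$$\mathbb P_p(\mathcal F)\le e^{-9\ell/2}+n^2/L+e^{-nh/24}.$$
The last two terms are negligible. This contradicts (10). ∎

### 6.4 Proof of Theorem 3

Suppose that such rules have cost tending to zero along a sequence $n\to\infty$. We use the family of Section 6.3 with $L=1$ and the fixed function $f(z)=z$. Let $\mathbb P_p$ now denote the corresponding law, and $Q_p^{\otimes N}$ the approximating law of $(U_j)_{j\le N}$. Put $\kappa=(1-2\alpha)/4$, fix $0<\zeta<\kappa^{3/2}/10$, and let $p$ range over $[1/2,1/2+\zeta]$.

Choose a 1-Lipschitz function $\varphi$ with $|\varphi|\le1/2$, $\varphi(0)=0$ and $\varphi(y)=y-2$ for $|y-2|\le1/2$. Then $\varphi(\delta/p)=\delta(1/p-2)$ has mean $1-2p$ and absolute value at most $4\zeta$. By (6), uniformly in $p$,
$$\bar\varphi:=\frac1N\sum_j\varphi(U_j)=1-2p+o_{\mathbb P}(1),\qquad\frac1N\sum_j\varphi(U_j)^2\le16\zeta^2+o_{\mathbb P}(1).$$
Under $Q_p^{\otimes N}$, these two averages concentrate around their means. The two laws are at distance at most $\alpha<1$, so events of probability $1-o(1)$ under each of them must intersect. Hence, uniformly in $p$ and for large $n$,
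$$\vartheta_p:=\mathbb E_{Q_p}\varphi(U)=1-2p+o(1),\qquad\mathbb E_{Q_p}\varphi(U)^2\le25\zeta^2.\tag{11}$$

By Chebyshev's inequality, the event $\mathcal B_p=\{|\bar\varphi-\vartheta_p|\le5\zeta/\sqrt{\kappa N}\}$ has $\mathbb P_p$-probability at least $1-\alpha-\kappa$.

Let $|p-p'|\le\kappa/(2\sqrt n)$. The Kullback–Leibler divergence between $\mathbb P_p$ and $\mathbb P_{p'}$ is at most $5n(p-p')^2$. By Pinsker's inequality, their total variation distance is at most $\kappa$. Thus
$$\mathbb P_p(\mathcal B_p)+\mathbb P_p(\mathcal B_{p'})\ge2-2\alpha-3\kappa>1.$$
The two events intersect, so $|\vartheta_p-\vartheta_{p'}|\le10\zeta/\sqrt{\kappa N}$.

We can go from $1/2$ to $1/2+\zeta$ in $\lceil2\zeta\sqrt n/\kappa\rceil$ such steps. Since $N\sim n$, (11) yields $2\zeta\le20\zeta^2\kappa^{-3/2}$. This contradicts the choice of $\zeta$. ∎

### 6.5 Proofs of the corollaries

*Corollary 2.1.* The lower bound is Theorem 2 with $\beta=0$. For the upper bound, the rule with $N=0$ is exact and has cost 1. Also $\log(6/\alpha)\le4\log(1/\alpha)$ for $\alpha\le1/2$. When the conditions of Theorem 1 hold, that theorem gives the required bound. When they do not, $\log(1/\alpha)/n$ is bounded below by a constant depending on $\eta$, and the rule with $N=0$ suffices. In the asymptotic statement, necessity follows from the lower bound, and sufficiency from the choice $\alpha_n=\exp(-n\varepsilon_n^2)$. ∎

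*Corollary 1.1.* Theorem 1 of Dudoit and van der Laan (2005) gives (3) without its last term for an i.i.d. sample with regression function $\psi^*$, when the labels and the candidates are bounded by $M$. It applies to $(Y_j^\star,Z_{\pi(j)})_{j\le N}$ conditionally on $W$, and we average over $W$. The quantity $\mathcal R(\hat k)-(1+2\gamma)\min_k\mathcal R(k)$ lies in $[-8\gamma M^2,4M^2]$. Passing to the actual labelled sample changes it with probability at most $\alpha$, and hence changes its expectation by at most $4M^2(1+2\gamma)\alpha$. ∎
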